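# LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES: RELAXATIONS OF $\mathbf Q_b$-TRANSFORMATIONS AND A CONVERSE OF THE DEGREE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\mathbf R_0$-transformation of nonzero degree belongs to $\mathbf Q_b$, but the converse is false. We prove that, on every symmetric cone, this sufficient condition holds if and only if all relaxations of the transformation belong to $\mathbf Q_b$. Our relaxations lift the problem to another symmetric cone and may add a monotone, not necessarily self-adjoint, term. They include the semidefinite relaxation of Gowda and Song, and we deduce that this relaxation of a $\mathbf Q_b$-matrix can fail to be in $\mathbf Q$. The same condition describes the largest subclass of $\mathbf Q$ that is closed under splitting linear forms into positive and negative parts. Finally, if the symmetric part of the transformation has at most one negative eigenvalue, the condition is equivalent to the $\mathbf Q$-property itself. This fails with two negative eigenvalues.

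**Key words:** Euclidean Jordan algebra, linear complementarity problem, symmetric cone, $\mathbf Q_b$-transformation, relaxation transformation, degree, monotone map.

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. Given a linear transformation $L\in\mathcal L(\mathbb V)$ and $q\in\mathbb V$, the *symmetric cone linear complementarity problem* $\mathrm{LCP}(L,\mathcal K,q)$ asks for an $x$ with

$$x\in\mathcal K,\qquad Lx+q\in\mathcal K,\qquad \langle Lx+q,x\rangle=0. \tag{1}$$

Its solution set is written $\mathrm{SOL}(L,\mathcal K,q)$. The standard, second-order cone and semidefinite problems are special cases; see [1, 2, 3]. One writes $L\in\mathbf Q$ if (1) is solvable for every $q$, and $L\in\mathbf Q_b$ if the solution sets are also bounded. One writes $L\in\mathbf R_0$ if $\mathrm{SOL}(L,\mathcal K,0)=\{0\}$.

López, López and Ramírez [4] looked for necessary and sufficient conditions for membership in $\mathbf Q_b=\mathbf Q\cap\mathbf R_0$. They obtained such conditions inside two classes: $\mathbf Q_b$ agrees with $\mathbf Q$ within their class $\mathbf F$, and with $\mathbf R_0$ within García's class. Outside special classes, the standard sufficient condition is

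$$L\in\mathbf R_0\quad\text{and}\quad \deg L\ne0; \tag{D}$$

see [5, 6, 7]. It covers García's $\mathbf R_0$-transformations, which have degree one. It is not necessary, since there are $\mathbf Q_b$-matrices of degree zero [8]. There are also $\mathbf Q$-matrices outside $\mathbf R_0$, even copositive ones [9].

This gap matters when a problem is transferred to another cone. One of the examples in [4] is the *relaxation transformation* $R_A$ of a matrix $A$, introduced in [10, 11]. Pratihar, Gowda and Sivakumar [12] recently studied a similar transformation $\widehat A$. They showed, under additional conditions, that $A\in\mathbf Q$ if and only if $\widehat A\in\mathbf Q$. This leads to the question of which existence results survive such transfers.

We show that the answer is exactly (D), in the following senses.

- Condition (D) holds if and only if every relaxation of $L$ (Definition 3.1) belongs to $\mathbf Q_b$. Equivalently, (1) keeps a nonempty bounded solution set when $q$ is replaced by any bounded continuous *monotone* map (Theorem 3.6).
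- For a matrix $A$, it suffices to test $R_{A'}$, or $\widehat{A'}$, on semidefinite cones. Here $A'$ ranges over the matrices obtained from $A$ by adjoining a positive definite, possibly nonsymmetric, block and repeating indices (Theorem 3.8). In particular, neither construction maps $\mathbf Q_b$ into $\mathbf Q$.
- Condition (D) holds if and only if every expansion of $L$ (Definition 4.1) belongs to $\mathbf Q$ (Theorem 4.4). No boundedness is assumed here, so the $\mathbf R_0$-property follows from solvability alone.
- If $L+L^\top$ has at most one negative eigenvalue, then (D), $L\in\mathbf Q_b$ and $L\in\mathbf Q$ are equivalent (Theorem 4.5).

The first three statements concern families of transformations associated with $L$. They do not characterize the whole class $\mathbf Q_b$, which is strictly larger than the class defined by (D).

It is classical that a zero of index zero can be removed by a *continuous* perturbation [13, 14]. The closest earlier result known to us is in game theory. Govindan and Wilson [15] proved that a component of Nash equilibria has nonzero index exactly when it persists, uniformly, under perturbations of all equivalent games. For complementarity problems, the necessity of (D) is known for some structured matrices; see [12].

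The main new point here is that the zero can be removed by a monotone perturbation. We use a version of Minty's parametrization [16] adapted to $L$. To return to linear problems, we use a finite analogue of Krauss's representation of monotone operators by skew-symmetric saddle functions [17].

Section 2 reviews Euclidean Jordan algebras and degree. Section 3 treats relaxations, and Section 4 contains the two results on the coincidence of $\mathbf Q$ and $\mathbf Q_b$.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras review

We refer to [3, 18] for the following facts. The cone $\mathcal K$ is closed, convex, self-dual and semialgebraic, and the unit $e$ lies in its interior. Two elements of $\mathcal K$ are *complementary* if they are orthogonal. Such elements have spectral decompositions in a common Jordan frame.

We write $z^+$ for the projection of $z$ onto $\mathcal K$ and set $z^-=z^+-z$. The complementary pairs are exactly the pairs $(z^+,z^-)$. For a real number $t$, we put $t_+=\max\{t,0\}$.

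The product $\mathbb V\times\mathbb R^m$ is a Euclidean Jordan algebra with cone $\mathcal K\times\mathbb R^m_+$. The algebra $\mathcal S^n$ of real symmetric matrices carries the trace inner product and the cone $\mathcal S^n_+$. A vector of ones is denoted by $\mathbf 1$.

A map $T$ is *monotone* if $\langle T(x)-T(x'),x-x'\rangle\ge0$ on its domain. It is *strongly monotone* if $T-\varepsilon I$ is monotone for some $\varepsilon>0$. A *positive definite* matrix is a strongly monotone one and need not be symmetric. If $P$ is linear and monotone, then

$$\langle Pz,z\rangle=0\ \Longrightarrow\ P^\top z=-Pz. \tag{2}$$

For $F:\mathcal K\to\mathbb V$, the problem $\mathrm{CP}(F,\mathcal K)$ asks for an $x$ such that $x$ and $F(x)$ are complementary.

### 2.2. Degree review

Let $F$ be a continuous, positively homogeneous map of a Euclidean space into itself that vanishes only at the origin. We denote by $\deg F$ its Brouwer degree at $0$ on the unit ball. Besides the usual properties of degree, we use two theorems.

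- *Hopf's theorem* [13, Chapter 5]. If $\deg F=0$, then $F$ can be changed inside any given ball about the origin into a continuous map without zeros. In dimension one this is immediate, because $F(1)$ and $F(-1)$ have the same sign.
- *Commutativity* [19, VII.5]. Let $f:\mathbb U\to\mathbb U'$ and $h:\mathbb U'\to\mathbb U$ be continuous and positively homogeneous. Then $I-h\circ f$ vanishes only at the origin if and only if $I-f\circ h$ does, and in that case their degrees agree.

The *normal map* of $L$ is $N_L(z)=Lz^+-z^-$. It vanishes only at the origin exactly when $L\in\mathbf R_0$, and then we set $\deg L=\deg N_L$. The class $\mathbf R_0$ is open, and the degree is locally constant on it.

**Lemma 2.1.** *Let $L\in\mathbf R_0$.*

(a) *There is $c>0$ such that $\|Lx-y\|\ge c(\|x\|+\|y\|)$ for all complementary $x,y$.*

(b) *For $b\in\mathbb V$ and $\beta\geq 0$, the set $\{x\in\mathcal K: Lx+b\in\mathcal K,\ \langle Lx,x\rangle\le\beta(1+\|x\|)\}$ is compact.*

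(c) *If $L_k\to L$, $q_k\to q$ and $x_k\in\mathrm{SOL}(L_k,\mathcal K,q_k)$, then $\{x_k\}$ is bounded and its cluster points lie in $\mathrm{SOL}(L,\mathcal K,q)$. In particular, an unsolvable problem remains unsolvable after a small change of $L$.*

(d) *If $\deg L\ne0$ and $g:\mathcal K\to\mathbb V$ is bounded and continuous, then $\mathrm{CP}(L+g,\mathcal K)$ has a nonempty bounded solution set. In particular, $L\in\mathbf Q_b$.*

*Proof.* (a): This follows from homogeneity and compactness.

(b): Normalizing an unbounded sequence would give a unit vector $v\in\mathcal K$ with $Lv\in\mathcal K$ and $\langle Lv,v\rangle\le0$. This contradicts $L\in\mathbf R_0$.

(c): By (a), $c\|x_k\|\le\|L-L_k\|\|x_k\|+\|q_k\|$. Now pass to the limit in (1).

(d): By (a), the zeros of $N_L(z)+tg(z^+)$, $0\le t\le1$, form a bounded set. Homotopy invariance gives a zero for $t=1$. The solutions are the positive parts of these zeros for $t=1$. □

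**Lemma 2.2.** *Let $L=M-CD$, where $M\in\mathcal L(\mathbb V)$ is strongly monotone, $\mathbb U$ is a Euclidean space, and $D:\mathbb V\to\mathbb U$, $C:\mathbb U\to\mathbb V$ are linear. Let $x(u)$ be the unique solution of $\mathrm{LCP}(M,\mathcal K,-Cu)$, and put*

$$\Phi(u)=u-Dx(u).$$

*Then $\Phi$ is Lipschitz, positively homogeneous and semialgebraic. It vanishes only at the origin if and only if $L\in\mathbf R_0$, and in that case $\deg\Phi=\deg L$.*

*Proof.* A strongly monotone problem has a unique solution, which is Lipschitz in $q$ [1]. Hence $N_M$ has a Lipschitz inverse, which is also positively homogeneous and semialgebraic. Joining $M$ to $I$ by a segment shows that $\deg N_M=1$.

Put $h(w)=D\big((N_M^{-1}(w))^+\big)$. Then $N_L\circ N_M^{-1}=I-C\circ h$ and $\Phi=I-h\circ C$. Apply commutativity. □

The choice $M=D=I$, $C=I-L$ shows that $\deg L$ is also the degree of the natural map $u\mapsto u-(u-Lu)^+$.

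## 3. Characterization of the transformations whose relaxations are in $\mathbf Q_b$

### 3.1. Relaxations

**Definition 3.1.** *Let $\widetilde{\mathbb V}$ be a Euclidean Jordan algebra with cone $\widetilde{\mathcal K}$. A* relaxation *of $L\in\mathcal L(\mathbb V)$ is a transformation*

$$\widetilde L=D^\top LD+P,$$

*where $D:\widetilde{\mathbb V}\to\mathbb V$ is linear, $P\in\mathcal L(\widetilde{\mathbb V})$ is monotone, and*

(i) $D(\widetilde{\mathcal K})=D(\widetilde{\mathcal K}\cap\ker P)=\mathcal K$;

(ii) *the only $z\in\widetilde{\mathcal K}$ with $Dz=0$ and $\langle Pz,z\rangle=0$ is $z=0$.*

**Example 3.1.** (i) Let $A\in\mathbb R^{r\times r}$, and let $\{e_1,\dots,e_r\}$ be a Jordan frame in an algebra with the trace inner product. Put $Dz=(\langle z,e_i\rangle)_i$. If $P$ is the orthogonal projection onto the sum of the off-diagonal Peirce spaces, we obtain $R_A$. If $P=0$, we obtain the transformation $\widehat A$ of [12]. On $\mathcal S^r$,

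$$\widehat A(X)=\mathrm{Diag}(A\,\mathrm{diag}X),\qquad R_A(X)=\widehat A(X)+X^{\rm off},$$

where $X^{\rm off}$ is the off-diagonal part of $X$.

(ii) If $\Gamma$ is an automorphism of $\mathcal K$, then $\Gamma^\top L\Gamma$ is a relaxation of $L$. So is $L\oplus M$ when $M$ is strongly monotone.

(iii) Let $\pi:\{1,\dots,n'\}\to\{1,\dots,n\}$ be onto. The matrix $(A_{\pi(k)\pi(l)})_{k,l}$, obtained by *repeating indices*, is a relaxation of $A\in\mathbb R^{n\times n}$. Here $P=0$, and $D$ sums the coordinates in each fibre of $\pi$.

Every problem for $L$ is represented in each of its relaxations.

**Proposition 3.2.** *Let $\widetilde L$ be a relaxation of $L$.*

(a) $D\big(\mathrm{SOL}(\widetilde L,\widetilde{\mathcal K},D^\top q)\big)=\mathrm{SOL}(L,\mathcal K,q)$ *for all $q\in\mathbb V$.*

(b) *$\widetilde L\in\mathbf R_0$ if and only if $L\in\mathbf R_0$, and then $\deg\widetilde L=\deg L$.*

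*Proof.* (a): Let $z$ solve the relaxed problem and put $x=Dz$. Write any $x'\in\mathcal K$ as $Dz'$ with $z'\in\widetilde{\mathcal K}\cap\ker P$. By (2), $P^\top z'=0$, so

$$\langle Lx+q,x'\rangle=\langle\widetilde Lz+D^\top q,z'\rangle\ge0.$$

Thus $Lx+q\in\mathcal K$. Complementarity gives $\langle Lx+q,x\rangle+\langle Pz,z\rangle=0$. Both terms are nonnegative, so both vanish.

Conversely, $D^\top\mathcal K\subseteq\widetilde{\mathcal K}$. Hence any lift of a solution to $\widetilde{\mathcal K}\cap\ker P$ solves the relaxed problem.

(b): The equivalence follows from the preceding argument with $q=0$ and from (ii).

For the degree, put $M_\varepsilon=D^\top D+P+\varepsilon I$. For $\varepsilon>0$, let $z_\varepsilon(w)$ solve $\mathrm{LCP}(M_\varepsilon,\widetilde{\mathcal K},-D^\top w)$. The transformation $M_0$ is a relaxation of the identity, so it lies in $\mathbf R_0$. By (a) and Lemma 2.1(c), $Dz_\varepsilon(w)\to w^+$ uniformly on bounded sets as $\varepsilon\downarrow0$.

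Apply Lemma 2.2 to $\widetilde L+\varepsilon I=M_\varepsilon-D^\top(I-L)D$. The resulting map $u-Dz_\varepsilon(u-Lu)$ converges to the natural map of $L$, uniformly on the unit sphere. Hence $\deg\widetilde L=\deg(\widetilde L+\varepsilon I)=\deg L$ for small $\varepsilon$. □

### 3.2. Monotone perturbations and the main result

The next lemma is a monotone version of Hopf's theorem.

**Lemma 3.3.** *Let $L\in\mathcal L(\mathbb V)$, and let $T:\mathbb V\to\mathbb V$ be Lipschitz, strongly monotone and positively homogeneous. Suppose that $L+T$ vanishes only at the origin and has degree zero. Then there is a Lipschitz monotone map $T'$, equal to $T$ outside a ball, such that $L+T'$ has no zero.*

*Proof.* Replacing $(L,T)$ by $(L+\varepsilon I,T-\varepsilon I)$, with $\varepsilon>0$ small, we may assume that $L+L^\top$ is invertible. A congruence $(L,T)\mapsto(E^\top LE,\,E^\top\circ T\circ E)$ preserves the hypotheses and the conclusion. We may therefore work on $\mathbb R^n=\mathbb R^\nu\times\mathbb R^{n-\nu}$, with

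$$\langle Lx,x\rangle=-\|u\|^2+\|w\|^2\qquad\text{for }x=(u,w).$$

*Step 1: passage to contractions.* Given $(x,y)$, write $Lx+y=(2p,2r)$ and put

$$\zeta=(u+p,\ r),\qquad \eta=(p,\ w-r).$$

The map $(x,y)\mapsto(\zeta,\eta)$ is a linear isomorphism, and

$$\langle x,y\rangle=\|\zeta\|^2-\|\eta\|^2,\qquad Lx+y=2(\eta_1,\zeta_2). \tag{3}$$

We claim that it identifies the graphs of Lipschitz strongly monotone maps of $\mathbb R^n$ with the graphs of strict contractions of $\mathbb R^n$.

Apart from the requirement on the domain, both conditions say the same thing. On differences of points of the graph, the quadratic form in (3) must dominate a positive multiple of the squared norm. On such a set, the projections to $x$ and to $\zeta$ are bi-Lipschitz onto their images. If one image is $\mathbb R^n$, then the other is closed, and it is open by invariance of domain. This proves the claim.

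Let $\Psi=(\Psi_1,\Psi_2)$ be the contraction corresponding to $T$, with Lipschitz constant $\kappa<1$. It is positively homogeneous. By (3), the homeomorphism $x\mapsto\zeta$ turns $L+T$ into

$$\zeta\longmapsto2(\Psi_1(\zeta),\zeta_2).$$

In particular $\nu\ge1$, since otherwise the degree would be $\pm1$. The map $\varphi(\alpha)=\Psi_1(\alpha,0)$ of $\mathbb R^\nu$ vanishes only at the origin. The homotopy $(\Psi_1(\zeta_1,t\zeta_2),\zeta_2)$ shows that $\deg\varphi=0$.

*Step 2: removal of the zero.* By Hopf's theorem and uniform approximation, there is a smooth map $h$, compactly supported in the open unit ball of $\mathbb R^\nu$, such that $\varphi+h$ has no zero. Extend $h$ from $\mathbb R^\nu\times\{0\}$ to a smooth map $\mathbb R^n\to\mathbb R^\nu$ supported in the unit ball. Then $\Psi^\sharp=(\Psi_1+h,\Psi_2)$ has some Lipschitz constant $\Lambda\ge1$.

*Step 3: restoring the contraction property.* Put $\theta=(1-\kappa)/2$ and

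$$\sigma(t)=\min\Big\{1,\ \frac{\max\{1,t\}^{\theta}}{2\Lambda}\Big\},\qquad \Psi'(\zeta)=\sigma(\|\zeta\|)\,\Psi^\sharp(\zeta).$$

On the unit ball, $\Psi'$ has Lipschitz constant at most $1/2$. Outside it, $\Psi^\sharp=\Psi$ and $\|\Psi(\zeta)\|\le\kappa\|\zeta\|$. Also $0\le t\sigma'(t)\le\theta$ almost everywhere. Hence the derivative of $\Psi'$ outside the ball has norm at most $\kappa(1+\theta)<1$ almost everywhere.

Thus $\Psi'$ is a strict contraction. It equals $\Psi$ outside a ball, and $\Psi_1'(\alpha,0)\ne0$ for every $\alpha$. By Step 1 and (3), the corresponding map $T'$ has the required properties. □

**Proposition 3.4.** *Let $L\in\mathbf R_0$ have degree zero. Then there is a bounded Lipschitz monotone map $g:\mathcal K\to\mathbb V$ such that $\mathrm{CP}(L+g,\mathcal K)$ has no solution.*

*Proof.* Take $c$ from Lemma 2.1(a), and choose $0<a<1$ with $a(1+\|L\|)<c$. The map

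$$T(x)=ax^+-a^{-1}x^-=ax+(a^{-1}-a)(-x^-)$$

is Lipschitz and strongly monotone, because $x\mapsto -x^-$ is the projection onto $-\mathcal K$. Under the homeomorphism $x=z^+-az^-$,

$$(L+T)(x)=N_L(z)+a(z^+-Lz^-).$$

For $z\neq0$, the last term is smaller in norm than $N_L(z)$. Hence Lemma 3.3 applies. Let $T'$ be the resulting map, with $T'=T$ for $\|x\|\ge\rho$.

Let $\Pi$ be the projection onto $\{x\in\mathcal K:\|x\|\le2\rho\}$. Then $\Pi(x)=\vartheta x^+$ for some $\vartheta\in(0,1]$, with $\vartheta=1$ when $\|x\|\le2\rho$. Define

$$T''(x)=\begin{cases}T'(x),&\|x\|\le2\rho,\\ a\Pi(x)-a^{-1}x^-,&\|x\|\ge\rho.\end{cases}$$

The two formulas agree on the overlap, and each defines a Lipschitz monotone map of $\mathbb V$. Subdividing segments shows that $T''$ is Lipschitz and monotone.

Choose $\gamma>0$ so that the closed ball of radius $2\rho$ lies in the interior of $\mathcal K-\gamma e$. On $\mathcal K-\gamma e$ we have $\|x^-\|\le\gamma\|e\|$, so $T''$ is bounded there. Put

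$$g(x')=T''(x'-\gamma e)-\gamma Le\qquad(x'\in\mathcal K).$$

Suppose that $x+\gamma e$ solves $\mathrm{CP}(L+g,\mathcal K)$. Then it is complementary to $w=Lx+T''(x)$. If $\|x\|\le2\rho$, then $w=0$, contrary to the choice of $T'$.

Suppose that $\|x\|>2\rho$. In a common Jordan frame, $w$ is supported on the idempotents where $x$ has eigenvalue $-\gamma$. Consequently $y=w+a^{-1}x^-$ is complementary to $x^+$, and $\|x^-\|\le a\|y\|$. Since $y=Lx+a\vartheta x^+$,

$$c(\|x^+\|+\|y\|)\le\|Lx^+-y\|=\|Lx^--a\vartheta x^+\|\le a(1+\|L\|)(\|x^+\|+\|y\|).$$

This forces $x^+=y=0$, hence $x=0$, a contradiction. □

We now replace the nonlinear map $g$ by finitely many auxiliary variables.

**Proposition 3.5.** *Let $L\in\mathbf R_0$. Suppose that $\mathrm{CP}(L+g,\mathcal K)$ has no solution for some bounded continuous monotone $g:\mathcal K\to\mathbb V$. Then there are $x_1,\dots,x_m\in\mathcal K$ and a positive definite matrix $M$ such that the relaxation*

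$$\widetilde L=D^\top LD+(0\oplus M),\qquad D(x',\lambda)=x'+\sum_{i=1}^m\lambda_ix_i, \tag{4}$$

*is not in $\mathbf Q$ on $\mathcal K\times\mathbb R^m_+$.*

*Proof.* Let $b$ be a positive multiple of $e$ so large that $b/2-g(x)\in\mathcal K$ for all $x\in\mathcal K$. By Lemma 2.1(b), the set

$$\Omega=\{x\in\mathcal K:\ Lx+2b\in\mathcal K,\ \langle Lx+g(0),x\rangle\le0\}$$

is compact.

For each $x\in\mathcal K$ there is $p\in\mathcal K$ with $\langle Lx+g(p),p-x\rangle<0$. Otherwise, letting $p$ tend to $x$ along segments would show that $x$ solves $\mathrm{CP}(L+g,\mathcal K)$. By compactness, there are $x_1=0,x_2,\dots,x_m\in\mathcal K$ such that, with $y_j=g(x_j)$,

$$\min_j\ \langle Lx+y_j,x_j-x\rangle<0\qquad\text{for every }x\in\Omega. \tag{5}$$

Define a skew-symmetric matrix by $H_{ji}=\frac12\langle x_j-x_i,y_j+y_i\rangle$. Monotonicity of $g$ gives

$$H_{ji}\le\langle x_j-x_i,y_j\rangle. \tag{6}$$

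Choose $\mu$ larger than all $|H_{ji}|$ and all $\langle b,x_i\rangle$. First use the monotone matrix $M=H+\mu\mathbf 1\mathbf 1^\top$ in (4). This gives a relaxation, since $\lambda^\top M\lambda=\mu(\mathbf 1^\top\lambda)^2$.

Suppose that $(x',\lambda)$ solves its problem with constant term $(b,-\mu\mathbf 1)$. Put $t=\mathbf 1^\top\lambda$, $\bar x=\sum_i\lambda_ix_i$ and $x=x'+\bar x$. Then $x'$ is complementary to $Lx+b$, and

$$\langle x_j,Lx\rangle+(H\lambda)_j+\mu(t-1)\ge0\quad\text{for all }j,\qquad \langle\bar x,Lx\rangle+\mu t(t-1)=0. \tag{7}$$

The inequality for $j=1$ gives $t\ge1/2$. The equality gives $\mu t(t-1)\le\langle b,\bar x\rangle\le\mu t$, so $t\le2$.

Put $\hat x=x/t$. Eliminate $\mu(t-1)$ from (7), divide by $t$, and use (6). This yields

$$\langle L\hat x+y_j,\ x_j-\bar x/t\rangle\ge0.$$

Moreover,

$$-\langle L\hat x+y_j,\ x'/t\rangle=\langle b/t-y_j,\ x'/t\rangle\ge0.$$

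Adding, we obtain $\langle L\hat x+y_j,x_j-\hat x\rangle\ge0$ for every $j$. The case $j=1$, together with $L\hat x+b/t\in\mathcal K$ and $t\geq 1/2$, shows that $\hat x\in\Omega$. This contradicts (5).

Finally, $\widetilde L\in\mathbf R_0$ by Proposition 3.2. By Lemma 2.1(c), the problem remains unsolvable when a small positive multiple of $I$ is added to $M$. □

**Theorem 3.6.** *For $L\in\mathcal L(\mathbb V)$, the following are equivalent:*

(a) *$L\in\mathbf R_0$ and $\deg L\ne0$;*

(b) *every relaxation of $L$ belongs to $\mathbf Q_b$;*

(c) *for every bounded continuous monotone $g:\mathcal K\to\mathbb V$, the solution set of $\mathrm{CP}(L+g,\mathcal K)$ is nonempty and bounded.*

*Proof.* Proposition 3.2 and Lemma 2.1(d) show that (a) implies (b) and (c).

Each of (b) and (c) implies that the cone $\mathrm{SOL}(L,\mathcal K,0)$ is bounded, so $L\in\mathbf R_0$. If $\deg L=0$, then (c) fails by Proposition 3.4, and (b) fails by Proposition 3.5. □

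### 3.3. Semidefinite relaxations of matrices

**Definition 3.7.** *An* inflation *of a square matrix $A$ is a matrix obtained from $A\oplus M$, with $M$ positive definite, by repeating indices.*

Inflation preserves $\mathbf Q$ and $\mathbf Q_b$. This is clear for the direct sum. For repeated indices, keep in each fibre of $\pi$ an index at which $q$ is smallest, solve the resulting problem, and set the other variables to zero. The $\mathbf R_0$-property is preserved by Proposition 3.2.

**Theorem 3.8.** *For $A\in\mathbb R^{n\times n}$, the following are equivalent:*

(a) *$A\in\mathbf R_0$ and $\deg A\ne0$;*

(b) *$R_{A'}\in\mathbf Q_b$ on the semidefinite cone, for every inflation $A'$ of $A$;*

(c) *$\widehat{A'}\in\mathbf Q_b$ on the semidefinite cone, for every inflation $A'$ of $A$.*

*If $A\in\mathbf R_0$ has degree zero, there is an inflation $A'$ for which neither $R_{A'}$ nor $\widehat{A'}$ belongs to $\mathbf Q$.*

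*Proof.* Both transformations arise from $A$ by successive relaxations. By Proposition 3.2 and Lemma 2.1(d), only the last assertion needs proof.

Propositions 3.4 and 3.5 give an unsolvable problem with matrix

$$G^\top BG\in\mathbf R_0,\qquad B=A\oplus M,\qquad G=\begin{pmatrix}I&[x_1\cdots x_m]\\0&I\end{pmatrix},$$

of order $k=n+m$. Rescale the variables so that the columns $d_1,\dots,d_k$ of $G$ lie in the unit simplex, and let $q$ be the resulting constant term. Put $\omega_j=1-\|d_j\|^2\ge0$. By Lemma 2.1(c), there is an integer $\ell\geq1$ such that

$$\mathrm{SOL}\big(G^\top BG+\tfrac{\delta}{\ell}\mathrm{Diag}(\omega),\ \mathbb R^k_+,\ q\big)=\emptyset\qquad(\delta=0,1). \tag{8}$$

Let $A'$ be indexed by the triples $(i,j,s)$ with $1\le i,j\le k$ and $1\le s\le\ell$, and be obtained from $B$ through $\pi(i,j,s)=i$. For $\alpha=(j,s)$, let $v_\alpha$ have entry $\sqrt{(d_j)_i}$ in position $(i,j,s)$ for each $i$, and zeros elsewhere. These are unit vectors with disjoint supports. Let $\Pi$ be the projection onto the orthogonal complement of their span, and set

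$$Q_\tau=\sum_{\alpha=(j,s)}q_j\,v_\alpha v_\alpha^\top+\tau\Pi,\qquad L^\delta(X)=\widehat{A'}(X)+\delta X^{\rm off}.$$

Fix $\delta\in\{0,1\}$. Suppose that the problem with data $(L^\delta,Q_\tau)$ has a solution $X_\tau$ for a sequence $\tau\to\infty$.

*Boundedness.* Let $\xi=(\xi',\xi'')\in\mathbb R^n_+\times\mathbb R^m_+$ consist of the sums of the diagonal entries of $X_\tau$ over the fibres of $\pi$. For $j\le n$, the vector $v_{(j,s)}$ is a coordinate vector. Testing $L^\delta(X_\tau)+Q_\tau$ on these vectors gives $A\xi'+(q_1,\dots,q_n)\ge0$. Complementarity gives

$$\xi'^\top A\xi'+\xi''^\top M\xi''+\delta\|X_\tau^{\rm off}\|^2+\tau\langle\Pi,X_\tau\rangle=-\langle Q_0,X_\tau\rangle\le\|q\|_\infty\|\xi\|_1.$$

The function $\xi''^\top M\xi''-\|q\|_\infty\|\xi''\|_1$ is bounded below. Hence $\xi'$ is bounded, by Lemma 2.1(b). The same inequality then bounds $\xi''$ and $\tau\langle\Pi,X_\tau\rangle$.

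*Passage to the limit.* Since $\operatorname{tr}X_\tau=\|\xi\|_1$, a subsequence converges to a positive semidefinite matrix $X$ with $\Pi X=0$. Write $X=\sum_{\alpha,\beta}z_{\alpha\beta}v_\alpha v_\beta^\top$. Then

$$y_\alpha:=v_\alpha^\top\big(L^\delta(X)+Q_0\big)v_\alpha\ge0,\qquad \langle L^\delta(X)+Q_0,X\rangle\le0.$$

Put $z_j=\sum_sz_{(j,s)(j,s)}$. Disjointness of the supports gives, for $\alpha=(j,s)$,

$$y_\alpha=(G^\top BGz+q)_j+\delta\omega_jz_{\alpha\alpha},\qquad \|X^{\rm off}\|^2\ge\sum_{\alpha=(j,s)}\omega_jz_{\alpha\alpha}^2.$$

It follows that

$$\sum_\alpha z_{\alpha\alpha}y_\alpha\le\langle L^\delta(X)+Q_0,X\rangle\le0,$$

so every product $z_{\alpha\alpha}y_\alpha$ vanishes.

If $\delta\omega_j>0$, these scalar complementarity conditions determine $z_{\alpha\alpha}$ independently of $s$, and thus $z_{\alpha\alpha}=z_j/\ell$. If $\delta\omega_j=0$, then $y_\alpha$ is already independent of $s$. Therefore $z$ belongs to the set in (8), a contradiction. □

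**Example 3.2.** We verify the properties of Howe's example [8],

$$A=\begin{pmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{pmatrix}.$$

Its principal minors take the values $-4,\ 7,\ -20,\ 98,\ 476,\ -5684$, so $A\in\mathbf R_0$.

Given $q$, assume by symmetry that $q_1\le q_2,q_3$. The principal submatrix on $\{1,4\}$ has an entrywise positive inverse, so it is a $\mathbf Q$-matrix. Extend a solution of this subproblem by zeros. Then $(Ax+q)_i\ge(Ax+q)_1\ge0$ for $i=2,3$. Hence $A\in\mathbf Q_b$.

For $q=\mathbf 1$, the supports of the solutions are the empty set, the four singletons and the three pairs in $\{1,2,3\}$. All these solutions are strictly complementary. Summing the signs of the corresponding principal minors gives $\deg A=1-4+3=0$.

Applying Theorem 3.8 to this matrix gives the following.

**Corollary 3.9.** *There is a matrix $A'\in\mathbf Q_b$ such that neither $R_{A'}$ nor $\widehat{A'}$ has the $\mathbf Q$-property on the semidefinite cone.*

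## 4. Coincidence results for $\mathbf Q$- and $\mathbf Q_b$-transformations

In Section 3, the $\mathbf R_0$-property came from the boundedness of solution sets. We now give two settings in which it follows from solvability.

### 4.1. Expansions

**Definition 4.1.** *For $c,k\in\mathbb V$, the* splitting *$L_{c,k}$ of $L$ is the transformation of $\mathbb V\times\mathbb R^2$ given by*

$$L_{c,k}(x,s,t)=\big(Lx+(s+\langle k,x\rangle-t)c,\ \ s+\langle k,x\rangle,\ \ t-\langle k,x\rangle\big).$$

*An* expansion *of $L$ is the result of finitely many successive splittings.*

Put $\kappa=\langle k,x\rangle$. With constant term $(q,-a,b)$, the two new complementarity conditions are equivalent to

$$s=(a-\kappa)_+,\qquad t=(\kappa-b)_+. \tag{9}$$

If $a\le b$, then $s+\kappa-t$ is the projection of $\kappa$ onto $[a,b]$. For $a=b=0$, the new variables are the negative and positive parts of $\kappa$, and we recover $\mathrm{LCP}(L,\mathcal K,q)$.

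Call a function of $u\in\mathbb R^n$ *elementary* if it is an affine function of $(u,w_1,\dots,w_l)$, where each $w_j$ is the positive part of an affine function of $(u,w_1,\dots,w_{j-1})$. A map is elementary if its coordinates are. Elementary functions form a vector lattice containing the affine functions, and elementary maps are closed under composition.

**Lemma 4.2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz, positively homogeneous and semialgebraic. Suppose that $\Phi$ either vanishes at a nonzero point, or vanishes only at the origin and has degree zero. Then $\Phi+h$ has no zero for some bounded elementary map $h$.*

*Proof.* It suffices to find a continuous map $h$ with

$$\inf_u\|\Phi(u)+h(u)\|>0,\qquad h=h\circ\Pi, \tag{10}$$

where $\Pi$ is the projection onto a compact box in some orthonormal coordinates. Indeed, $\Pi$ is elementary. By the lattice form of the Stone–Weierstrass theorem, $h$ is a uniform limit on the box of elementary maps. Their compositions with $\Pi$ are bounded and approximate $h$ uniformly on $\mathbb R^n$.

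In the degree-zero case, Hopf's theorem gives an $h$ supported in the unit ball that satisfies (10) for the box $[-1,1]^n$.

In the other case, choose orthonormal coordinates $u=(r,\xi)\in\mathbb R\times\mathbb R^{n-1}$ with $\Phi(1,0)=0$. The set

$$\Sigma=\{(u/(1+\|u\|),\Phi(u)):u\in\mathbb R^n\}$$

is semialgebraic of dimension $n$. Hence $\operatorname{cl}\Sigma\setminus\Sigma$ has dimension less than $n$ [20, Proposition 2.8.13]. Its projection to the second factor contains every finite limit of $\Phi(u)$ along a sequence with $\|u\|\to\infty$. Choosing $-p$ outside this projection, we obtain $\delta,\rho>0$ such that

$$\|\Phi(u)+p\|\ge\delta\qquad\text{whenever }\|u\|\ge\rho. \tag{11}$$

For fixed $\xi$, the function $r\mapsto\Phi(r,\xi)$ is bounded on $r\ge0$, because $\Phi$ is Lipschitz and $\Phi(r,0)=0$. Being semialgebraic, it converges as $r\to\infty$. By equicontinuity, the convergence is uniform for $\|\xi\|\le2\rho$. Choose $r_1>\rho$ with

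$$\|\Phi(r,\xi)-\Phi(r_1,\xi)\|\le\delta/2\qquad(r\ge r_1,\ \|\xi\|\le2\rho). \tag{12}$$

Let $m(\xi)\in[-\rho,r_1]$ be continuous, equal to $-\rho$ for $\|\xi\|\le\rho$ and to $r_1$ for $\|\xi\|\ge2\rho$. Define

$$h(r,\xi)=p+\Phi(\min\{r,m(\xi)\},\xi)-\Phi(\min\{r,r_1\},\xi).$$

This map equals $p$ when $\|\xi\|\ge2\rho$ or $r\le-\rho$, and it is independent of $r$ for $r\ge r_1$. Thus $h=h\circ\Pi$ for the box $[-\rho,r_1]\times[-2\rho,2\rho]^{n-1}$.

If $\|\xi\|\ge2\rho$, then $\|\Phi+h\|\ge\delta$ by (11). If $\|\xi\|\le2\rho$, the point $(\min\{r,m(\xi)\},\xi)$ has norm at least $\rho$, so (11) and (12) give $\|\Phi+h\|\ge\delta/2$. This proves (10). □

Since $\mathcal K$ spans $\mathbb V$, we can choose $k_1,\dots,k_n\in\mathcal K$ so that $M=L+B^\top B$ is strongly monotone, where $Bx=(\langle k_i,x\rangle)_i$. Let $\Phi(u)=u-Bx(u)$ be the map of Lemma 2.2 for $L=M-B^\top B$.

**Lemma 4.3.** *If $\Phi+h$ has no zero for some bounded elementary $h$, then some expansion of $L$ is not in $\mathbf Q$.*

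*Proof.* Fix $\gamma>\sup\|h\|$. The $n$ splittings with $c=k=k_i$ give

$$(x,s,t)\longmapsto\big(Lx+B^\top(s+Bx-t),\ s+Bx,\ t-Bx\big).$$

Use the constant term $(\gamma B^\top\mathbf 1,0,-\gamma\mathbf 1)$, and put $u=t-\gamma\mathbf 1$.

By (9), further splittings with $c=0$ introduce, one at a time, the quantities $w_j$ that define $h(u)$. They leave the earlier conditions unchanged. We can then write $h_i(u)=\kappa_i+\beta_i$, with $\kappa_i$ linear in the variables and $\beta_i$ constant.

For each $i$, make one more splitting with the linear form $\kappa_i$. Take $c$ to be the $i$th coordinate vector of the $t$-block, and take $[a,b]$ to contain the range of $h_i-\beta_i$. Add $\beta_i$ to the corresponding constant term. This adds $h_i(u)$ to the $i$th row of the $t$-block and changes no other existing row.

Consider a solution of the resulting problem. Since $Bx\ge0$, we have $s=0$. The first block is then $Mx-B^\top u$, so $x=x(u)$. Hence $t$ is complementary to $\Phi(u)+h(u)$.

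If $t_i=0$, the $i$th entry of this vector is $-\gamma-\langle k_i,x\rangle+h_i(u)<0$, which is impossible. Thus $t>0$ and $\Phi(u)+h(u)=0$, a contradiction. □

**Theorem 4.4.** *For $L\in\mathcal L(\mathbb V)$, the following are equivalent:*

(a) *$L\in\mathbf R_0$ and $\deg L\ne0$;*

(b) *every expansion of $L$ belongs to $\mathbf Q_b$;*

(c) *every expansion of $L$ belongs to $\mathbf Q$.*

*Proof.* (a)⇒(b): By (9), $L_{\tau c,\tau k}\in\mathbf R_0$ for $0\le\tau\le1$. Therefore $\deg L_{c,k}=\deg(L\oplus I)=\deg L$. Use induction and Lemma 2.1(d).

(b)⇒(c): This is immediate.

(c)⇒(a): If (a) fails, Lemma 2.2 shows that $\Phi$ satisfies the hypotheses of Lemma 4.2. Lemma 4.3 then contradicts (c). □

Thus (D) defines both the largest subclass of $\mathbf Q$ closed under splittings and the largest subclass of $\mathbf Q_b$ closed under relaxations.

### 4.2. Transformations with at most one negative eigenvalue

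For the following class, no auxiliary variables are needed. It contains every sum of a monotone transformation and a rank-one transformation. The rank-one transformations themselves were treated in [12].

**Theorem 4.5.** *Suppose that $L+L^\top$ has at most one negative eigenvalue, counted with multiplicity. Then*

$$L\in\mathbf Q\iff L\in\mathbf Q_b\iff L\in\mathbf R_0\ \text{ and }\ \deg L=\pm1.$$

*Proof.* By Lemma 2.1(d), it suffices to derive the last condition from $L\in\mathbf Q$. Write $Lx=Mx-\langle a,x\rangle a$ with $M$ monotone, and put

$$\mathcal G=\{(t,\langle a,x\rangle):\ t\in\mathbb R,\ x\in\mathrm{SOL}(M,\mathcal K,-ta)\}\subseteq\mathbb R^2.$$

This set is a cone. Monotonicity of $M$ gives $(t-t')(s-s')\ge0$ for any two of its points $(t,s)$ and $(t',s')$. Hence $t+s$ is injective on $\mathcal G$, and $\mathcal G$ contains at most two rays.

A solution of $\mathrm{LCP}(L,\mathcal K,-\lambda a)$ gives a point of $\mathcal G$ with $t-s=\lambda$. Taking $\lambda=\pm1$, we see that $\mathcal G$ consists of exactly two rays, lying strictly on opposite sides of the diagonal.

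Let $v\in\mathrm{SOL}(L,\mathcal K,0)$. It gives a point of $\mathcal G$ on the diagonal, so $\langle a,v\rangle=0$. Then $\langle Mv,v\rangle=0$, and (2) yields $L^\top v=-Lv\in-\mathcal K$. As in [4, Theorem 3.6], a solution $x$ for $q=-v$ now gives

$$0\le\langle Lx-v,v\rangle\le-\|v\|^2.$$

Therefore $v=0$ and $L\in\mathbf R_0$.

Apply Lemma 2.2, with $\mathbb U=\mathbb R$, to $L+\varepsilon I$ and $M+\varepsilon I$. We obtain $\Phi_\varepsilon(t)=t-s_\varepsilon(t)$, where $ts_\varepsilon(t)\ge0$. The two points of the graph of $s_\varepsilon$ with $t+s=\pm1$ have values of $t$ of opposite signs, and they satisfy $|t-s|\le1$. They arise from solutions of $\mathrm{LCP}(L+\varepsilon I,\mathcal K,-(t-s)a)$.

By Lemma 2.1(c), these points converge, as $\varepsilon\downarrow0$, to the two points of $\mathcal G$ with $t+s=\pm1$. Hence $\Phi_\varepsilon(1)$ and $\Phi_\varepsilon(-1)$ have opposite signs for small $\varepsilon$. Consequently $\deg L=\deg\Phi_\varepsilon=\pm1$. □

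The bound on the number of negative eigenvalues is sharp.

**Example 4.1.** The symmetric matrix

$$A=\begin{pmatrix}-1&2&1\\2&-1&1\\1&1&0\end{pmatrix}$$

has eigenvalues $2,-1,-3$. It is not in $\mathbf R_0$, since $(0,0,1)$ solves the homogeneous problem.

Nevertheless, $A\in\mathbf Q$. The leading $2\times2$ block has an entrywise positive inverse, so it is a $\mathbf Q$-matrix. If $q_3\ge0$, solve the problem for this block and take $x_3=0$. If $q_3<0$, assume by symmetry that $q_1\le q_2$, and put $x_1=\max\{q_1,-q_3\}$. Then $(x_1,0,x_1-q_1)$ is a solution.
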